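# Controller Synthesis for Hyperproperties with Memory: A Trichotomy of Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonakdarpour and Finkbeiner showed that controller synthesis for HyperLTL is decidable on every finite plant. Their controllers are memoryless. We determine the finite plants on which decidability survives when the controller may consult the history. The number of trace sets that controllers can produce, cut off at time $n$, is either at most $2^{O(n)}$ or at least $2^{\Omega(n\log n)}$. In the first case, synthesis is decidable for full HyperLTL, and finite memory suffices. In the second case, synthesis is undecidable already for $\forall^*\exists^*$ formulas, also for finite-memory controllers. For the full logic and unrestricted controllers, it is then either $\Sigma^1_1$-complete or equivalent to second-order arithmetic. One can decide which of the three cases applies. For plants whose states have distinct labels, we characterize decidability at every level of the quantifier alternation hierarchy by forbidden patterns of two cycles.

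## I. Introduction

In *controller synthesis* [2], a finite *plant* is given, and a controller may disable some of its transitions in order to enforce a specification. Information-flow policies such as noninterference compare several executions. They are *hyperproperties* [3], and many of them can be written in the temporal logic HyperLTL [4].

Two results frame synthesis for this logic. Reactive synthesis, where the environment and the system may produce arbitrary letters, is undecidable even for universal formulas [5]. Controller synthesis, as defined by Bonakdarpour and Finkbeiner [1], is always decidable. But their controller enables the same transitions at every visit to a state, so there are only finitely many controllers to try. In their motivating example, a non-repudiation protocol, the controller does need to know what has happened so far. They provide this knowledge by fixing the number of rounds and unfolding the protocol into a tree.

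In this paper, we ask: *on which plants can the bound on the number of rounds be dropped?* That is, we fix a plant, let the controller see the entire history, and take the formula as the input.

The answer depends on a counting function. The *behavior* of a controller is the tree of label sequences that it allows. Let $N_{\mathcal P}(n)$ be the number of different behaviors of the plant $\mathcal P$, cut off at depth $n$. The *width* of a behavior is the supremum, over all levels, of the number of different subtrees rooted at that level. We call $\mathcal P$

- *narrow* if $N_{\mathcal P}(n)=2^{O(n)}$;
- *wild* if some behavior has infinite width and uncountably many branches;
- *tame* if it is neither narrow nor wild.

| Plant | Arbitrary controllers | Finite-memory controllers | Finite memory suffices |
|---|---|---|---|
| Narrow | decidable (Thm. 2) | decidable (Thm. 2) | yes |
| Tame | $\Sigma^1_1$-complete (Thm. 4) | $\Sigma^0_1$-complete (Thm. 3) | no |
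| Wild | second-order arithmetic (Thm. 5) | $\Sigma^0_1$-complete (Thm. 3) | no |

*Table I: Synthesis for full HyperLTL on a fixed finite plant with any labeling.*

| Fragment | Undecidable if and only if the plant has |
|---|---|
| $\mathrm{E}^*\mathrm{A}$ | (always decidable, Thm. 6) |
| $\mathrm{A}^*$ | a strongly adversarial double loop (Thm. 7) |
| $\mathrm{E}^*\mathrm{A}^*$ | an adversarial double loop (Thm. 7) |
| $\mathrm{A}^*\mathrm{E}^*$ and larger fragments | a double loop (Thm. 8) |

*Table II: Plants whose states have distinct labels. The entries hold for arbitrary and for finite-memory controllers.*

Tables I and II contain our results.

- **All plants.** The three classes are disjoint, and membership in each is decidable. Synthesis is decidable exactly when the controller's influence on the traces can be described with a bounded number of bits per time step. Otherwise, a controller can store an arbitrary function on $\mathbb N$ in its behavior, and one fixed formula can read it back. This holds although different paths may carry the same trace and hide the controller's decisions.
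- **Plants with distinct labels.** The obstruction is a *double loop*: a cycle, an exit from it, a second cycle, and then a decision. Which fragments become undecidable depends on who controls the transitions of this pattern. Three states and three universal quantifiers are enough.

*Organization.* Section II fixes notation, Section III gives an example, and Section IV states the problem. Section V treats narrow plants, Section VI tame and wild plants, and Section VII plants with distinct labels. Sections VIII and IX discuss related work and open questions.

## II. Preliminaries

### A. Plants

Let $\Sigma=2^{\mathsf{AP}}$ for a finite nonempty set $\mathsf{AP}$. As in [1], a *plant* $\mathcal P=\langle S,s_{\mathit{init}},\mathfrak c,\mathfrak u,L\rangle$ has a finite set of states, an initial state, disjoint sets of *controllable* and *uncontrollable* transitions, and a labeling $L:S\to\Sigma$. Every state has a successor. A *history* is a finite path from $s_{\mathit{init}}$. A *choice* at $s$ is a nonempty set of successors of $s$ that includes all its uncontrollable successors. Note that a union of choices at $s$ is a choice at $s$.

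### B. Trees

A *tree* is a possibly empty, prefix-closed set $T\subseteq\Sigma^*$ in which every word has a proper extension. Its words are *nodes*, and $[T]\subseteq\Sigma^\omega$ is its set of *branches*. We write $x<y$ if $x$ is a proper prefix of $y$. Two words are *incomparable* if neither is a prefix of the other.

The *quotient* of $T$ at a word $w$ is $w^{-1}T=\{u: wu\in T\}$. Replacing it by $t$ gives $T[w\leftarrow t]=(T\setminus w\Sigma^*)\cup wt$. A tree is *regular* if it has finitely many quotients. Its *width* is the supremum over $n$ of the number of quotients at nodes of length $n$. Limits of trees are taken word by word.

Monadic second-order logic (MSO) is decidable over $(\mathbb N,<)$ [6] and over the full tree $\Sigma^*$ [7]. A satisfiable formula has an ultimately periodic solution in the first case and a regular solution in the second.

### C. The Temporal Logic HyperLTL

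A HyperLTL sentence is a prefix of trace quantifiers followed by an LTL formula over atoms $a_\pi$, meaning that $a\in\mathsf{AP}$ holds now on trace $\pi$. All traces advance synchronously. We write $T\models\varphi$ if $\varphi$ holds with its quantifiers ranging over $[T]$. Fragments are named by their prefixes, with E for $\exists$ and A for $\forall$. Model checking on finite systems is decidable [4].

We also use *path logic*, the first-order logic with variables for branches, variables for positions in $\mathbb N$, and atoms $n<n'$ and $\pi(n)=a$. A formula is *local* if it has no branch quantifier. It is *existential* if it has the form $\exists\pi.\,\chi$ with $\chi$ local. By Kamp's theorem [8], a local formula without free position variables can be effectively translated into LTL.

Every nonempty word is a power of a unique *primitive* word. For primitive $u$, a nonempty word is in $u^*$ if and only if it begins and ends with $u$ and has period $|u|$. Hence "the factor of $\pi$ between positions $n$ and $n'$ is in $u^*$" is local.

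## III. Motivating Example

Consider a much simplified mediator in the style of the protocol in [1], with no bound on the number of rounds. It waits for the sender in state $w_A$, then waits for the receiver in state $w_B$, and finally stays in state $\mathit{end}$. The three states have distinct labels. Each has a self-loop, and the other transitions are $w_A\to w_B$ and $w_B\to\mathit{end}$. Our theorems give four different answers.

1. *Only the transitions at $w_A$ are controllable.* A controller selects a set of times at which $w_A$ may be left. Allowing exactly every second time is expressible in HyperLTL and needs memory. The plant is narrow, so the full logic is decidable.
2. *Only the transitions at $w_B$ are controllable.* The sender picks a time $i$, and the controller answers with a timeout $f(i)$. Synthesis is undecidable for AAA. The plant is tame.
3. *The transitions at $w_B$ and the loop at $w_A$ are controllable.* Now $\mathrm A^*$ is decidable, because the controller may as well disable the loop. An existential quantifier can demand that the loop be kept, and EAAA is undecidable.
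4. *All transitions are controllable.* Then $\mathrm E^*\mathrm A^*$ is decidable, but $\mathrm A^*\mathrm E^*$ is not.

The second plant becomes wild if $\mathit{end}$ is replaced by two differently labeled states between which the environment moves freely. It becomes narrow if we add an uncontrollable branch from the initial state that generates all continuations in $\Sigma^\omega$, since only one behavior remains. So in general the graph of the plant does not determine the answer.

## IV. Problem Statement

A *controller* $\kappa$ maps every history to a choice at its last state. A history is *consistent* with $\kappa$ if each of its steps belongs to the choice made for the preceding prefix. The *behavior* of $\kappa$ is the tree consisting of $\varepsilon$ and the label sequences of the consistent histories. By König's lemma, its branches are the traces of the controlled plant. We put
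$$N_{\mathcal P}(n)=\big|\{T\cap\Sigma^{\le n}: T\text{ is a behavior of }\mathcal P\}\big|.$$

A controller has *finite memory* if it is computed by a finite automaton with output. The controllers of [1] depend only on the last state. For a fixed plant we study two problems.

- $\mathsf{CS}[\text{Fragment},\mathcal P]$: given a sentence $\varphi$ of the fragment, does some behavior satisfy $\varphi$?
- $\mathsf{FCS}[\text{Fragment},\mathcal P]$: the same question for behaviors of finite-memory controllers.

*Finite memory suffices* if the two problems coincide. The problem $\mathsf{FCS}$ is always in $\Sigma^0_1$, since one can enumerate controllers and model check each of them. All reductions are computable many-one reductions.

## V. Complexity of Controller Synthesis for Narrow Plants

### A. Types

Add an auxiliary state $\iota$, regarded as the last state of the empty history, with the single choice $\{s_{\mathit{init}}\}$. A *move* from $X\subseteq S\cup\{\iota\}$ is obtained by picking a choice at each state of $X$, taking their union, and dividing it by labels into sets $(X_a)_{a\in\Sigma}$. An *$X$-run* of a tree $T$ is a family $(X_w)_{w\in\Sigma^*}$ such that

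- $X_\varepsilon=X$;
- $(X_{wa})_{a\in\Sigma}$ is a move from $X_w$ for all $w$;
- $X_w\ne\emptyset$ if and only if $w\in T$.

The *type* of $T$ is the set of all $X$ for which $T$ has an $X$-run. The type of a node is the type of its quotient. There are at most $r=2^{2^{|S|+1}}$ types, and "node $x$ of $T$ has type $\tau$" is MSO-definable. Only the empty tree has an $\emptyset$-run.

**Lemma 1.**
*(a) The behaviors are the trees with an $\{\iota\}$-run. A behavior is regular if and only if a finite-memory controller produces it.*
*(b) Replacing the quotient at a node by a tree of the same type preserves the type of the whole tree.*
*(c) A limit of behaviors is a behavior.*

*Proof.* (a) Given $\kappa$, let $X_w$ be the set of last states of consistent histories labeled $w$. At $s\in X_w$, use the union of the choices that $\kappa$ makes at those of these histories that end in $s$. This gives a run. Conversely, given a run, let the controller answer a history with label $w$ and last state $s$ by the choice used at $s$ in the move from $X_w$. By induction, $X_w$ is the set of last states of its consistent histories labeled $w$.

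If $T$ is regular, finitely many pairs $(w^{-1}T,X_w)$ occur. For each pair, fix the choices used at one of its occurrences. The result is a run of $T$ computed by a finite automaton, and hence a finite-memory controller. The converse is clear.

(b) Exchange the part of a run that lies at and beyond the node.

(c) Runs take values in a finite set, so every sequence of runs has a convergent subsequence. Its limit is a run of the limit tree. ∎

### B. The Growth Gap

Put $b=|\Sigma|^r$. A tree is *simple* if it has at most $b$ nonempty quotients. There are finitely many simple trees. They are regular and can be listed. A node is *complex* if its quotient is not simple. Prefixes of complex nodes are complex. A *split* is a node with at least two complex children.

The next lemma turns two splits into a comb, with spine $\alpha\beta^\omega$ and infinitely many teeth whose lengths can be chosen independently.

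**Lemma 2.** *Let $T_0$ be a behavior with two splits $\alpha<\alpha\beta$ of the same type. There are a regular behavior $T$, words $\eta,v,e$ with $v\neq\varepsilon$ and $\eta$ incomparable with $\beta$, trees $t_0,t_1,\ldots$, and a behavior $T_f$ for every $f:\mathbb N\to\mathbb N$, with the following properties.*

- **(C1)** *The tree $t_0$ is a quotient of $T$, and $v^{-1}t_{m+1}=t_m$. For $m<m'$, the trees $t_m$ and $t_{m'}$ disagree on $v^me$ and agree on all shorter words.*
- **(C2)** *Each $\alpha\beta^i\eta$ is a node of $T_f$, with quotient $t_{f(i)}$.*
- **(C3)** *The trees $T_f$ and $T$ agree outside $\alpha\Sigma^*$. If $w\in\alpha\Sigma^*$ is not a prefix of the spine and is incomparable with every $\alpha\beta^i\eta$, then $w^{-1}T_f$ is a quotient of $T$.*
- **(C4)** *If $f$ is eventually $0$, then $T_f$ is regular.*

*Moreover, $T$ can be chosen to have the same type as $T_0$ at any one prescribed node.*

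*Proof.* Suppose that in some tree, comparable nodes of equal type always have equal quotients. Every node of length at least $r$ has two prefixes of equal type. Cutting out the factor between them gives a shorter node with the same quotient. So such a tree is simple.

The split $\alpha$ has a complex child that is incomparable with $\alpha\beta$. By the preceding paragraph, at or beyond this child there are nodes $\alpha\eta<\alpha\eta v$ of equal type whose quotients differ, say on the word $e'$. The following conditions on a tree are MSO-definable:

- it is a behavior;
- it has the same types as $T_0$ at $\alpha$, $\alpha\beta$, $\alpha\eta$, $\alpha\eta v$ and the prescribed node;
- it contains exactly one of $\alpha\eta e'$ and $\alpha\eta ve'$.

They hold for $T_0$, and hence for a regular tree $T$. Define
$$t_0=(\alpha\eta v)^{-1}T,\qquad t_{m+1}=\big((\alpha\eta)^{-1}T\big)[v\leftarrow t_m].$$
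By Lemma 1(b), all $t_m$ have the same type. We have $t_1=(\alpha\eta)^{-1}T\ne t_0$, and the symmetric differences satisfy $t_m\mathbin\triangle t_{m+1}=v^m(t_0\mathbin\triangle t_1)$. Taking for $e$ a shortest word of $t_0\mathbin\triangle t_1$ gives (C1).

The tree $U_m=(\alpha^{-1}T)[\eta\leftarrow t_m]$ has the type of the node $\alpha$, and $\beta^{-1}U_m=(\alpha\beta)^{-1}T$ has this type too. Start with $T$ and, for $i=0,1,2,\ldots$, replace the quotient at $\alpha\beta^i$ by $U_{f(i)}$. Every step preserves the type. By Lemma 1(c), the limit
$$T_f=(T\setminus\alpha\Sigma^*)\cup\bigcup_{i\ge0}\alpha\beta^i\big(U_{f(i)}\setminus\beta\Sigma^*\big)$$
is a behavior. This expression gives (C2) and (C4). For (C3), write $w=\alpha\beta^iw'$ with $i$ maximal. Then $w'$ is incomparable with both $\beta$ and $\eta$, so $w^{-1}T_f=(\alpha w')^{-1}T$. ∎

Trees of bounded width can be coded by infinite words. A *$W$-code* is a sequence $\delta=\delta_0\delta_1\cdots$ of maps $\delta_n:\{0,\ldots,W\}\times\Sigma\to\{0,\ldots,W\}$ with $\delta_n(0,a)=0$. We view it as an automaton that starts in state $1$ and uses $\delta_n$ at time $n$. Let $T_\delta$ be the set of words that lead to a nonzero state. Numbering the quotients at each level shows that the nonempty trees of width at most $W$ are exactly the trees of the form $T_\delta$.

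**Theorem 1.** *For every plant $\mathcal P$, the following are equivalent.*

1. *$\mathcal P$ is narrow.*
2. *The widths of the behaviors of $\mathcal P$ are bounded.*
3. *No behavior has two splits $x<y$ of the same type.*

*It is decidable whether these conditions hold. If they hold, a bound on the width is computable. If they fail, $N_{\mathcal P}(n)\ge2^{\Omega(n\log n)}$.*

*Proof.* Assume (3). Every path meets at most $r$ splits, so each level has at most $|\Sigma|^r=b$ complex nodes. The width is thus at most $b$ plus the number of simple trees. This gives (2).

Assume (2). The first $n$ levels of $T_\delta$ are determined by $\delta_0,\ldots,\delta_{n-1}$. This gives (1).

If (3) fails, apply Lemma 2. By (C1) and (C2), the $m^m$ ways of choosing $f(0),\ldots,f(m-1)<m$ give behaviors that differ pairwise within depth $O(m)$. Hence $N_{\mathcal P}(n)\ge 2^{\Omega(n\log n)}$, and (1) fails.

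Finally, "the quotient at $x$ is one of the simple trees" is MSO-definable. So (3) is an MSO sentence about the full tree. ∎

In particular, a wild plant is not narrow.

### C. The Full Logic

**Lemma 3.** *Given $\mathcal P$, $\varphi$ and $W$, it is decidable whether some behavior of width at most $W$ satisfies $\varphi$. If one does, then so does the behavior of a finite-memory controller.*

*Proof.* The set $T_\delta$ is a behavior if and only if there are sets $Y_0,Y_1,\ldots$ of pairs $(q,X)$ such that $(1,\{\iota\})\in Y_0$ and every $(q,X)\in Y_n$ satisfies two conditions:

- $q=0$ if and only if $X=\emptyset$;
- some move $(X_a)_a$ from $X$ has $(\delta_n(q,a),X_a)\in Y_{n+1}$ for all $a$.

Indeed, a run yields the $Y_n$ by collecting the pairs at each level, and the $Y_n$ allow us to build a run level by level. This is an MSO property of $\delta$ over $(\mathbb N,<)$. The condition $\pi\in[T_\delta]$ and the body of $\varphi$ are MSO-definable as well, and trace quantifiers become set quantifiers. So satisfiability is decidable. An ultimately periodic solution $\delta$ gives a regular behavior, to which Lemma 1(a) applies. ∎

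**Theorem 2.** *For narrow plants $\mathcal P$, the problem $\mathsf{CS}[\mathrm{HyperLTL},\mathcal P]$ is decidable, uniformly in $\mathcal P$, and finite memory suffices.*

*Proof.* Apply Lemma 3 with the bound from Theorem 1. ∎

## VI. Complexity of Controller Synthesis for Tame and Wild Plants

In this section $\mathcal P$ is not narrow, so Lemma 2 applies.

### A. Storing a Function

HyperLTL cannot quantify over a position outside a trace quantifier. In a comb, however, positions can be named by pairs of traces. For $\pi\ne\pi'$, let $\operatorname{div}(\pi,\pi')$ be the length of their longest common prefix. A tree is *$d$-dense* if every interval of $d$ consecutive natural numbers contains $\operatorname{div}(\pi,\pi')$ for two of its branches. By (C2), each $T_f$ is $|\alpha\beta|$-dense.

**Lemma 4.** *From $d$ and a path logic sentence $\theta$ one can compute a HyperLTL sentence whose models among the nonempty trees are the $d$-dense models of $\theta$. If $\theta$ is a conjunction of sentences $\forall\bar n.\,\chi$, where $\bar n$ are positions and $\chi$ is a Boolean combination of existential formulas, then the result is in $\mathrm A^*\mathrm E^*$.*

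*Proof.* Density says that some value of $\operatorname{div}$ is below $d$, and that each value is followed by a larger one within distance $d$. This is expressible in $\mathrm A^*\mathrm E^*$. In a dense tree, $\forall n.\,\chi(n)$ is equivalent to
$$\bigwedge_{j<d}\forall\rho\,\forall\rho'.\ \big(\rho\ne\rho'\wedge\operatorname{div}(\rho,\rho')\ge j\big)\to\chi\big(\operatorname{div}(\rho,\rho')-j\big).$$
Existential position quantifiers are treated dually. In this way, eliminate all position quantifiers that are not inside a local subformula. Translate the local subformulas into LTL and pass to prenex form. A Boolean combination of existential formulas has a $\forall^*\exists^*$ prenex form, which gives the second claim. ∎

A partial function $F$ on $\mathbb N$ is *inflationary* if $F(i)>i$ on its domain. We write $\ell F=\{(\ell i,\ell F(i)): i\in\operatorname{dom}F\}$.

**Lemma 5.** *Fix the objects of Lemma 2. There are a number $\ell_0\geq 1$ and a Boolean combination $R(n,n')$ of existential formulas, which inspects only nodes in $\alpha\Sigma^*$, with the following property. For every positive multiple $\ell$ of $\ell_0$ and every inflationary partial function $F$, there is an $f$ such that $R$ defines exactly $\ell F$ in $T_f$. If $F$ is finite, then $f$ is eventually $0$.*

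*Proof.* Let $\beta_0$ and $v_0$ be the primitive roots of $\beta$ and $v$. Since $T$ has finitely many quotients, there is $k\ge1$ such that the word $V=v^k$ satisfies $(VV)^{-1}t=V^{-1}t$ for every quotient $t$ of $T$. Put $\lambda=|V|$. For any tree $t$, define its set of *changes*
$$\operatorname{Ch}(t)=\{|u| : u\in v_0^*,\ \text{exactly one of } ue,\ Vue\text{ is in }t\}.$$
Note that words in $v_0^*$ commute. We establish two facts.

*(i) If $t$ is a quotient of $T$, then $\operatorname{Ch}(t)\subseteq[0,\lambda)$.* If $|u|\ge\lambda$, then $u=Vu'$. By the choice of $V$, the words $Vu'e$ and $VVu'e$ are both in $t$ or both outside it.

*(ii) If $m\ge k$, then $\operatorname{Ch}(t_m)$ has minimum $m|v|-\lambda$, and all its elements are below $m|v|+\lambda$.* The upper bound follows from $(v^m)^{-1}t_m=t_0$ and (i). For the minimum, note that $ue\in t_m$ if and only if $Vue\in t_{m+k}$. So $|u|$ is a change exactly when $t_m$ and $t_{m+k}$ disagree on $Vue$. By (C1), they agree if $|Vu|<m|v|$ and disagree if $Vu=v^m$.

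Let $C(n,n')$ say that $n=j|\beta_0|$ for some $j$, and that $n'-n$ is a change of the quotient at $\alpha\beta_0^j\eta$. This is the exclusive or of two existential formulas. Each asserts that some branch has a prefix in $\alpha\beta_0^*\eta v_0^*e$, respectively $\alpha\beta_0^*\eta v_0^*Ve$, with the two starred factors of lengths $n$ and $n'-n$. Define
$$R(n,n')\ :=\ n'\ge n+\lambda\ \wedge\ C(n,n')\ \wedge\bigwedge_{0<j<2\lambda}\neg C(n,n'-j),$$
where $C$ is false at negative arguments.

Put $\ell_0=\lambda|\beta|$. For $i\in\operatorname{dom}F$, set
$$f\big(\ell i/|\beta|\big)=k+\big(F(i)-i\big)\ell/|v|,$$
and set $f=0$ elsewhere. We evaluate $R(n,\cdot)$ in $T_f$, where $n=j|\beta_0|$.

Suppose first that $\beta_0^j$ is not a power of $\beta$. The word $\alpha\beta_0^j\eta$ leaves the spine, and it does so at a different position from every $\alpha\beta^i\eta$. It is therefore incomparable with all of them, and (C3) applies. By (i), $R(n,n')$ is false for all $n'$. The same holds if $\beta_0^j=\beta^i$ and $f(i)=0$, because $t_0$ is a quotient of $T$.

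In the remaining case, $n=\ell i$ with $i\in\operatorname{dom}F$. By (ii), all changes lie at distance less than $2\lambda$ from the first one, and the first one is $(F(i)-i)\ell\ge\lambda$. So $R(n,n')$ holds exactly for $n'=\ell F(i)$. ∎

### B. The $\mathrm A^*\mathrm E^*$ Fragment

We reduce from deterministic *queue machines*. Such a machine has letters $1,\ldots,k_1$ and states $1,\ldots,k_2$. It starts in state $1$ with the single letter $1$ in its queue. A step removes the first letter, appends a nonempty word, and changes the state. There is an accepting and a rejecting state, both without transitions. Queue machines simulate Turing machines by cycling through the tape [9]. Hence the accepting machines and the rejecting machines form an effectively inseparable pair, and the set of non-rejecting machines is not recursively enumerable.

**Horn rules.** Let $K=k_1+k_2+1$. To a machine $M$ we associate the following conditions on a binary relation $Z$ over $\mathbb N$, where $i,j$ are universally quantified.

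- $Z(0,1)$ and $Z(1,K)$.
- For a transition that reads $a$ in state $q$, appends $a_0\cdots a_{m-1}$ and enters $q'$:
$$Z(i,i+a)\wedge Z(i+q,j)\ \to\ Z(i+K+q',\,j+mK)\wedge\bigwedge_{l<m}Z(j+lK,\ j+lK+a_l).$$
- For the rejecting state $q$ and each letter $a$: $\ \neg\big(Z(i,i+a)\wedge Z(i+q,j)\big)$.

Let $y_0y_1\cdots$ be all letters that ever enter the queue. After $n$ steps, the machine is in a state $q_n$ with queue $y_n\cdots y_{m_n-1}$, where $m_n>n$. Define a partial function by
$$F_M(nK)=nK+y_n,\qquad F_M(nK+q_n)=m_nK.$$
It is inflationary, and it is finite if $M$ halts. It has two further properties.

- **(H1)** The rules derive all pairs of $F_M$, using only pairs of $F_M$. If $M$ rejects, two of these pairs violate the last condition. This follows by induction on the number of steps.
- **(H2)** If $M$ does not reject, the graph of $F_M$ satisfies all the conditions. To see this, note that $F_M(i)-i\le k_1$ holds only for pairs of the first kind. So the premises of a rule force $i=nK$, $a=y_n$, $q=q_n$ and $j=m_nK$ for some $n$, and the conclusion describes the next step.

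**Theorem 3.** *If $\mathcal P$ is not narrow, then for $\mathrm A^*\mathrm E^*$ and every larger fragment, $\mathsf{CS}$ is undecidable on $\mathcal P$, $\mathsf{FCS}$ is $\Sigma^0_1$-complete, and finite memory does not suffice.*

*Proof.* In the Horn rules, replace $Z$ by $R$ and multiply all constants by $\ell=\ell_0$. Lemma 4 with $d=|\alpha\beta|$ yields an $\mathrm A^*\mathrm E^*$ sentence $\varphi_M$.

If $M$ rejects, no behavior satisfies $\varphi_M$, by (H1). Otherwise, take $T_f$ from Lemma 5 for $F_M$. There, $R$ holds only between multiples of $\ell$, so $T_f\models\varphi_M$ by (H2). If $M$ accepts, this $T_f$ is regular and has a finite-memory controller.

Thus $\varphi_M\in\mathsf{CS}$ exactly when $M$ does not reject, which is not a recursively enumerable condition. In particular, $\mathsf{CS}\ne\mathsf{FCS}$. The recursively enumerable set $\{M:\varphi_M\in\mathsf{FCS}\}$ separates an effectively inseparable pair. It is therefore creative, and hence $\Sigma^0_1$-complete [10]. ∎

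### C. The Full Logic

A *fork* in a tree consists of three nodes $x$, $x\mu$, $x\mu'$ of the same type, where $\mu$ and $\mu'$ are incomparable. Define $T^{(0)}=T$, and let $T^{(j+1)}$ be the set of words with two incomparable extensions in $T^{(j)}$. These sets are prefix-closed and decreasing.

**Lemma 6.** *If $T$ has no fork, then $T^{(r)}=\emptyset$. If $T^{(r)}=\emptyset$, then the branches of $T$ have an enumeration that is arithmetical in $T$, uniformly in $T$.*

*Proof.* A word of $T^{(j)}$ is the root of a complete binary tree of height $j$ embedded in $T$. We show by induction on $j\geq1$ that if the embedded tree carries at most $j$ types, then it contains a fork. If the type of its root occurs in both halves, we have a fork. Otherwise, $j>1$ and one half has height $j-1$ and at most $j-1$ types. This proves the first claim.

For a branch $\pi$, let $j<r$ be maximal such that all prefixes of $\pi$ are in $T^{(j)}$. Take a prefix $w\notin T^{(j+1)}$ of $\pi$. The extensions of $w$ in $T^{(j)}$ form a chain, and this chain is $\pi$. So the branches are named by the pairs $(j,w)$ such that $w\notin T^{(j+1)}$ has infinitely many extensions in $T^{(j)}$. Both the set of names and the letters of a named branch are arithmetical in $T$. ∎

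**Lemma 7.** *A plant is wild if and only if some behavior has a fork and infinitely many splits. This is decidable. For a wild plant, Lemma 2 can be applied so that there are a word $o$ incomparable with $\alpha$, and incomparable words $\mu,\mu'$, with the following property. For every $f$, some behavior $T_f^+$ contains $o\{\mu,\mu'\}^*$ and agrees with $T_f$ outside $o\Sigma^*$.*

*Proof.* A tree with finitely many splits has boundedly many complex nodes per level, and hence finite width. A tree without a fork has countably many branches, by Lemma 6. So a wild plant has a behavior as stated.

Conversely, let $T_0$ have infinitely many splits and a fork $x,x\mu,x\mu'$ of type $\tau$. By König's lemma, there is a branch each of whose nodes has infinitely many splits beyond it. This branch contains infinitely many splits. Otherwise, from some node on, all complex nodes would lie on the branch, and there would be no further splits at all.

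One of $x\mu$ and $x\mu'$ is not on the branch; call it $o$. Choose two splits $\alpha<\alpha\beta$ of the same type on the branch, with $|\alpha|>|o|$. Apply Lemma 2 with the prescribed node $o$. Put
$$G_0=x^{-1}T_0,\qquad G_{n+1}=G_0[\mu\leftarrow G_n][\mu'\leftarrow G_n].$$
Each $G_n$ has type $\tau$ and contains $\{\mu,\mu'\}^n$. The trees $T_f[o\leftarrow G_n]$ are therefore behaviors. Let $T_f^+$ be the limit of a convergent subsequence.

This behavior has uncountably many branches. For $f(i)=i$, it also has infinite width. Indeed, for $i\le n$ the words $\alpha\beta^{i|v|}\eta v^{(n-i)|\beta|}$ have equal length. Whenever the index $i|v|-(n-i)|\beta|$ is nonnegative, the quotient at such a word is the tree $t_m$ with that index. These trees are distinct, and their number grows with $n$. So the plant is wild.

The condition on forks and splits is an MSO sentence, and hence decidable. ∎

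**Theorem 4.** *If $\mathcal P$ is tame, then $\mathsf{CS}[\mathrm{HyperLTL},\mathcal P]$ is $\Sigma^1_1$-complete.*

*Proof.* We begin with membership. By Lemma 7, every behavior has finite width or has no fork. So $\varphi$ is a positive instance if and only if one of the following holds.

- For some $W$, the test of Lemma 3 succeeds.
- There are a tree $T$ and an $\{\iota\}$-run of it such that $T^{(r)}=\emptyset$ and $T\models\varphi$.

The first condition is $\Sigma^0_1$. In the second, Lemma 6 turns trace quantifiers into number quantifiers, so the condition is $\Sigma^1_1$.

For the lower bound, let $\theta$ be a first-order sentence over $<$ and a function symbol $F$, and let $\ell=\ell_0$. Path logic can state that $R=\ell F$ for some total inflationary $F$. The statement says that $R$ is the graph of an inflationary function from its domain to itself, that this domain contains $0$, and that each of its elements has a next element at distance exactly $\ell$. Add $\theta$, relativized to the domain and with $F$ read as $R$. By Lemmas 4 and 5, we obtain a HyperLTL sentence that some behavior satisfies if and only if $(\mathbb N,<,F)\models\theta$ for some total inflationary $F$.

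It remains to show that the latter problem is $\Sigma^1_1$-hard. We use *recurrent tiling*, which is $\Sigma^1_1$-complete [11]: can given tiles cover $\mathbb N^2$ so that a designated tile occurs infinitely often in the first column? With two inflationary functions $F_1,F_2$ and unary predicates, state the following.

- The functions $F_1$ and $F_2$ commute.
- Each $i$ carries one tile. It matches the tile of $F_1(i)$ on its right and the tile of $F_2(i)$ above it.
- A predicate $I$ contains $0$, and for $i\in I$ the next element of $I$ is $F_2(i)$.
- The designated tile occurs at arbitrarily large elements of $I$.

A model gives a recurrent tiling, with the tile of $F_1^xF_2^y(0)$ at $(x,y)$. Conversely, a recurrent tiling gives a model by numbering the grid along its antidiagonals.

Each predicate can be coded by a function that maps $i$ to $i+1$ or $i+2$. Finally, inflationary functions $F_1,\ldots,F_m$ are coded by a single one:
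$$F\big((m+1)i\big)=(m+1)i+1,\qquad F\big((m+1)i+j\big)=(m+1)F_j(i)+1\quad(1\le j\le m).$$
The multiples of $m+1$ are then exactly the points with $F(x)=x+1$. So the code can be axiomatized and decoded in first-order logic. ∎

**Theorem 5.** *If $\mathcal P$ is wild, then $\mathsf{CS}[\mathrm{HyperLTL},\mathcal P]$ is equivalent to truth in second-order arithmetic.*

*Proof.* Trees, runs and traces can be coded as sets of numbers. So every instance is a sentence of second-order arithmetic.

For the lower bound, use the behaviors $T_f^+$ of Lemma 7. They are $|\alpha\beta|$-dense, and $R$ has the same meaning in them as in $T_f$. Put $\ell=\ell_0|\mu\mu'|$. The words $u=(\mu\mu')^{\ell_0}$ and $u'=(\mu'\mu)^{\ell_0}$ have length $\ell$ and differ at some offset $j$. Let a branch $\pi$ represent the set
$$A_\pi=\{i:\pi(|o|+\ell i+j)=u(j)\}.$$
In $T_f^+$, the branches in $o\{u,u'\}^\omega$ represent all subsets of $\mathbb N$.

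As in Theorem 4, state that $R=\ell F$ for a total inflationary $F$. Add the axioms $F(0)=1$ and $F(i+1)=F(i)+2$, which force $F(i)=2i+1$. Membership in $A_\pi$ is now definable, with $i$ represented by the position $\ell i$. Add two more axioms: the empty set is represented, and the represented sets are closed under adding one element.

In any tree $T$ satisfying these axioms, all finite sets are represented. Since $[T]$ is compact and $\pi\mapsto A_\pi$ is continuous, all sets are represented. Trace quantifiers thus simulate set quantifiers exactly. By Lemma 5, the axioms hold in some $T_f^+$. Using Lemma 4, we have reduced the MSO theory of $(\mathbb N,<,i\mapsto2i+1)$ to $\mathsf{CS}[\mathrm{HyperLTL},\mathcal P]$. Addition and multiplication are MSO-definable from successor and doubling [12], so second-order arithmetic reduces to this theory. ∎

## VII. Complexity of Controller Synthesis for Plants with Distinct Labels

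We now assume that $L$ is injective, and identify traces with paths. A transition is *essential* if it is uncontrollable, or if its source has no uncontrollable transition. A transition is a *decision* if it is controllable and its source has at least two successors.

A *double loop* consists of nonempty words $\alpha,\beta,\eta,v,\zeta$ over $S$ such that

- $\alpha\beta\eta v\zeta$ is a history whose last transition is a decision;
- $\alpha$ and $\beta$ end in the same state, and so do $\eta$ and $v$;
- $\beta$ and $\eta$ begin with different states.

All words $\alpha\beta^i\eta v^j\zeta$ are then histories. The double loop is *adversarial* if the transition entering $\eta$ is uncontrollable and all later transitions are essential. It is *strongly adversarial* if, in addition, all earlier transitions are essential. Each pattern can be detected in polynomial time by reachability tests.

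### A. The $\mathrm E^*\mathrm A$ Fragment

The following is the counterpart for plants of [5, Theorem 4].

**Theorem 6.** *If $L$ is injective, then $\mathsf{CS}[\mathrm E^*\mathrm A,\mathcal P]$ is decidable and finite memory suffices.*

*Proof.* Fix a solution $\kappa$, paths that witness the $j$ existential quantifiers, and a deterministic parity automaton for the body, with state set $Q$. Consider the following parity game. A position records the time, the current state, the state of the automaton after reading the witnesses together with the current history, and the set of witnesses that extend this history. The controller picks a choice that contains the next states of these witnesses. The opponent picks a successor from that choice.

The controller wins with $\kappa$, and hence with a positional strategy [13]. The behavior of this strategy satisfies the formula and has width at most $|S|\,|Q|\,2^j$. Apply Lemma 3. ∎

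### B. The $\mathrm A^*$ and $\mathrm E^*\mathrm A^*$ Fragments

**Theorem 7.** *Let $L$ be injective. Then $\mathsf{CS}[\mathrm A^*,\mathcal P]$ is decidable if and only if $\mathcal P$ has no strongly adversarial double loop, and $\mathsf{CS}[\mathrm E^*\mathrm A^*,\mathcal P]$ is decidable if and only if $\mathcal P$ has no adversarial double loop. In the decidable cases, finite memory suffices. In the other cases, the conclusions of Theorem 3 hold already for $\mathrm{AAA}$ and $\mathrm{EAAA}$, respectively.*

*Proof.* We first treat plants without the respective pattern. Fix a solution $\kappa$ and witnesses for the $j\ge0$ existential quantifiers. Call their finite prefixes *witness histories*. Restrict $\kappa$ as follows.

- At a witness history, keep the uncontrollable successors and those that continue a witness.
- At any other history, keep the uncontrollable successors if there are any, and otherwise a single successor allowed by $\kappa$.

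The formula remains true, since the witnesses survive and no trace is added. We bound the width of the new behavior.

A state is *live* if some path of essential transitions starts in it, passes through a cycle, and then ends with a decision. A consistent history is *relevant* if it is a witness history or ends in a live state. Beyond a non-witness history, only essential transitions are used. It follows that prefixes of relevant histories are relevant.

Beyond an irrelevant history, all decisions are taken within $|S|$ steps, since a longer path contains a cycle. So the quotients at irrelevant histories belong to a finite set of computable size.

Now consider a path from the initial state to a relevant history. We count the nodes on this path that have a relevant child off the path. At most $j$ of them have a witness history as such a child. Let $h$ be any other such node. Its child off the path ends in a live state, and by construction it is reached by an uncontrollable transition. If the last state of $h$ occurred again later on the path, we would have an adversarial double loop with $\alpha=h$. For $j=0$ it would be strongly adversarial. So these nodes end in distinct states, and there are at most $|S|$ of them.

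Each level therefore contains at most $|S|^{j+|S|}$ relevant histories. The width is computably bounded, and Lemma 3 applies.

For the lower bound, fix an adversarial double loop. We may replace $\beta$ and $v$ by their primitive roots. The last transition of $\zeta$ is an essential decision, so its source $s_\zeta$ has at least two transitions, all controllable. Changing the last state of $\zeta$ if necessary, we may assume that $\zeta$ is not a prefix of $v^\omega$. Put $\ell=|\beta||v|$ and
$$g(n,n')=\alpha\beta^i\eta v^j\zeta\qquad\text{for } n=i|\beta|,\ \ n'=n+j|v|.$$
These words are pairwise incomparable, and none is a prefix of the spine $\alpha\beta^\omega$.

**HyperLTL formula.** A trace *strays* from a finite or infinite word if it follows the word up to a state without uncontrollable transitions, and then takes a step different from the next step of the word. The statement "$g(n,n')$ is defined and is a prefix of $\pi$" is local. There is also a local formula that expresses "$\pi$ strays from $g(n,n')$" whenever $g(n,n')$ is defined. It compares $\pi$ with the five factors, on the intervals given by $n$ and $n'$.

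Take the Horn rules of a machine $M$, with constants multiplied by $\ell$. Translate the two premises of each condition as "$\pi_1$ extends $g(\cdot,\cdot)$" and "$\pi_2$ extends $g(\cdot,\cdot)$". Translate each conclusion and each initial fact as "$\pi_3$ does not stray from $g(\cdot,\cdot)$". The conjunction, with its position quantifiers, is a local formula $\chi_M$. Let
$$\varphi_M=\exists\pi_0\forall\pi_1\forall\pi_2\forall\pi_3.\ \pi_0=\alpha\beta^\omega\wedge\chi_M.$$
If the double loop is strongly adversarial, drop $\pi_0$ and require instead that $\pi_3$ does not stray from the spine.

**If $M$ rejects,** suppose that a behavior $T$ satisfies $\varphi_M$. Consider a node of $T$ on some word, whose next transition on that word is essential. If this transition is uncontrollable, it is kept. Otherwise, the controller keeps some transition, and if no trace strays from the word, it must be this one.

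It follows that in both versions of the formula the spine is a branch of $T$. It also follows that $T$ contains every $g(n,n')$ from which no trace strays. By induction along the derivation in (H1), $T$ contains $g(n,n')$ for all $(n,n')\in\ell F_M$. This contradicts the last Horn condition.

**If $M$ does not reject,** call the spine and the words $g(n,n')$ with $(n,n')\in\ell F_M$ *targets*. Define a controller as follows.

- At a proper prefix of a target, keep the uncontrollable successors and those that continue a target.
- Elsewhere, keep the uncontrollable successors if there are any, and otherwise one fixed successor. At $s_\zeta$, let this successor differ from the last state of $\zeta$.

A word $g(n,n')$ in the behavior must be a prefix of a target, and hence a target. Since $F_M$ is a function, two targets can part only at a node $\alpha\beta^i$, whose last state has an uncontrollable transition. So no trace strays from a target. By (H2), $\varphi_M$ holds. If $M$ accepts, there are finitely many targets and the controller has finite memory.

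We conclude as in Theorem 3. ∎

### C. The $\mathrm A^*\mathrm E^*$ Fragment and Beyond

**Theorem 8.** *If $L$ is injective, then $\mathcal P$ is narrow if and only if it has no double loop. Consequently, for $\mathrm A^*\mathrm E^*$ and every larger fragment, synthesis on $\mathcal P$ is decidable exactly when there is no double loop.*

*Proof.* Suppose that there is no double loop, and take any controller. Repeat the count from Theorem 7, without witnesses, without restricting the controller, and with arbitrary transitions allowed in the definition of live states. If a node has a live child off the path and its last state recurs on the path, we obtain a double loop. So the widths are bounded, and Theorem 1 applies.

Conversely, take a double loop and a function $f$ from $\{0,\ldots,m-1\}$ to itself. Let the controller disable only the last transition of each history $\alpha\beta^i\eta v^{f(i)}\zeta$ with $i<m$. The words $\alpha\beta^i\eta$ are pairwise incomparable. So the $m^m$ resulting behaviors differ within depth $O(m)$, and $\mathcal P$ is not narrow.

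The last claim follows from Theorems 2 and 3. ∎

## VIII. Related Work

The closest work is that of Bonakdarpour and Finkbeiner [1], whose plants and theme we adopt. They measure complexity in the size of the plant, for trees, acyclic graphs and general graphs, as they had done for monitoring and repair [14]. On trees, their controllers and ours coincide. All acyclic plants have finitely many behaviors and are therefore narrow. Theorem 1 says exactly how far beyond them one can go.

Finkbeiner, Hahn, Lukert, Stenger and Tentrup [5] classify reactive HyperLTL synthesis by the form of the formula. Their undecidability proof for universal formulas uses distributed synthesis, whose decidable architectures were characterized by Finkbeiner and Schewe [15]. That proof needs independent streams of inputs. Theorem 7 gives undecidability on a plant with three states and countably many traces. We know of no earlier classification of the plants on which HyperLTL synthesis is decidable.

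HyperLTL satisfiability is undecidable [16]. Mascle and Zimmermann [17] regain decidability by bounding the models, for instance by their number of traces. Lemma 3 bounds only the width and allows uncountably many traces. Fortin, Kuijer, Totzke and Zimmermann [18] prove that satisfiability is $\Sigma^1_1$-complete, and that HyperCTL$^*$ satisfiability over finitely branching systems is equivalent to second-order arithmetic. We follow them in using recurrent tilings and in representing sets by paths. Their reductions can choose the models freely, whereas ours must work inside any given plant that is not narrow.

Several other ingredients have precedents. Path logic is a variant of the first-order logic with an equal-level predicate studied by Finkbeiner and Zimmermann [19]. The translation in Lemma 3 follows Thomas's reduction of logics with this predicate to MSO on words [20]. Pumping on types is used in a similar way in cardinality results for tree automata and MSO [21], [22]. Two consecutive cycles also govern the density of regular languages [23]. The general principle that decidability forces bounded width goes back to Seese [24].

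## IX. Conclusion and Future Work

We have classified HyperLTL controller synthesis with memory on every finite plant. The problem is decidable, $\Sigma^1_1$-complete, or equivalent to second-order arithmetic, and the case can be computed. Decidability is equivalent to exponentially bounded growth of the number of behaviors, and also to the sufficiency of finite memory.

Three questions remain open. First, Theorem 7 assumes distinct labels, and we have no criterion for $\mathrm A^*$ under arbitrary labelings. Second, our lower bounds do not cover the small fragments $\mathrm{AA}$ and $\mathrm{AE}^*$, which may be decidable on further plants. Third, we have not determined the complexity of the decidable cases in the size of the plant.

## References

[1] B. Bonakdarpour and B. Finkbeiner. Controller synthesis for hyperproperties. *CSF*, 2020. arXiv:2101.08880.

[2] P. J. Ramadge and W. M. Wonham. The control of discrete event systems. *Proc. IEEE* 77, 1989.

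[3] M. R. Clarkson and F. B. Schneider. Hyperproperties. *J. Computer Security* 18, 2010.

[4] M. R. Clarkson, B. Finkbeiner, M. Koleini, K. K. Micinski, M. N. Rabe and C. Sánchez. Temporal logics for hyperproperties. *POST*, 2014.

[5] B. Finkbeiner, C. Hahn, P. Lukert, M. Stenger and L. Tentrup. Synthesizing reactive systems from hyperproperties. *CAV*, 2018. arXiv:1905.13511.

[6] J. R. Büchi. On a decision method in restricted second order arithmetic. *Logic, Methodology and Philosophy of Science*, 1962.

[7] M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Trans. AMS* 141, 1969; and *Automata on Infinite Objects and Church's Problem*, AMS, 1972.

[8] H. Kamp. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA, 1968; future-only form in D. Gabbay, A. Pnueli, S. Shelah and J. Stavi, On the temporal analysis of fairness, *POPL*, 1980.

[9] T. Neary and D. Woods. Four small universal Turing machines. *Fundamenta Informaticae* 91, 2009.

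[10] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[11] D. Harel. Recurring dominoes: making the highly undecidable highly understandable. *Annals of Discrete Mathematics* 24, 1985.

[12] R. M. Robinson. Restricted set-theoretical definitions in arithmetic. *Proc. AMS* 9, 1958.

[13] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.

[14] B. Bonakdarpour and B. Finkbeiner. The complexity of monitoring hyperproperties, *CSF*, 2018; and Program repair for hyperproperties, *ATVA*, 2019.

[15] B. Finkbeiner and S. Schewe. Uniform distributed synthesis. *LICS*, 2005.

[16] B. Finkbeiner and C. Hahn. Deciding hyperproperties. *CONCUR*, 2016.

[17] C. Mascle and M. Zimmermann. The keys to decidable HyperLTL satisfiability: small models or very simple formulas. *CSL*, 2020.

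[18] M. Fortin, L. B. Kuijer, P. Totzke and M. Zimmermann. HyperLTL satisfiability is highly undecidable, HyperCTL$^*$ is even harder. *Logical Methods in Computer Science*, 2025. arXiv:2303.16699.

[19] B. Finkbeiner and M. Zimmermann. The first-order logic of hyperproperties. *STACS*, 2017.

[20] W. Thomas. Infinite trees and automaton-definable relations over ω-words. *Theoretical Computer Science* 103, 1992.

[21] D. Niwiński. On the cardinality of sets of infinite trees recognizable by finite automata. *MFCS*, 1991.

[22] V. Bárány, Ł. Kaiser and A. Rabinovich. Expressing cardinality quantifiers in monadic second-order logic over trees. *Fundamenta Informaticae* 100, 2010.

[23] A. Szilard, S. Yu, K. Zhang and J. Shallit. Characterizing regular languages with polynomial densities. *MFCS*, 1992.

[24] D. Seese. The structure of the models of decidable monadic theories of graphs. *Annals of Pure and Applied Logic* 53, 1991.
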